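# Wage Ceilings as Glass Ceilings in Matching Markets with Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the stronger monotone equilibrium of Han, Sam and Shin (2024) treats equally able senders equally when receivers also observe a payoff-irrelevant group identity. There are finitely many groups with a common support of types. Output is the receiver's type times the sender's quality, and wages lie between a positive floor and a ceiling. Under smoothness, curvature and boundary conditions, there is at most one stronger monotone equilibrium outcome, and one exists if a sender who takes no action produces nothing. Identity matters only if the ceiling binds. In that case a group with a thinner upper tail, in the hazard rate order, needs a higher action to earn the ceiling and is weakly worse off at every type. When quality equals type, we give an exact condition for existence and prove a reversal. Provided the ceiling draws no new types into the market, more informative identities always contract the equilibrium distribution of posterior means if and only if the density of receiver types is non-increasing. They then weakly reduce output.

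## 1 Introduction

A firm that meets a job candidate sees more than the education she chose. It also sees traits that she did not choose, such as sex or place of birth, which Spence (1973) called indices. An index may affect neither productivity nor the cost of education and still be correlated with ability. If education reveals ability, the firm has no use for this correlation.

Han, Sam and Shin (2024), henceforth HSS, study signaling in a large matching market where the receivers' reactions, which we call wages, must lie in an interval. They select a competitive signaling equilibrium (CSE) by requiring beliefs to be monotone in the stronger set order. They find that a binding ceiling makes the best senders pool on one action. Beliefs about a pool depend on the prior, so we ask what happens when senders belong to observable groups with different priors.

Throughout, utilities are quasilinear, the wage floor is positive, and the groups have a common support. Output is the receiver's type times a quality that depends on the sender's type and action, as in all the examples of HSS. Section 2 states the assumptions in full.

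**Unique stronger monotone CSE.** The groups cannot be analyzed one at a time, because they compete for the same receivers. When some senders of one group jump to the ceiling, abler senders of other groups are left with worse partners. This changes their wages and the types at which they jump in turn.

We nevertheless show that there is at most one equilibrium outcome, and that one exists if a sender who takes no action produces nothing (Theorem 1). If the ceiling does not bind, groups are irrelevant, whatever the floor. If it binds, each group has its own pool, and all pools have the same expected quality.

**Glass ceiling.** Receivers cannot pay more for a better pool, so a better pool must be diluted by lower types. A group with a thinner upper tail has less room for dilution. Its members need a higher action to earn the ceiling, and they are weakly worse off at every type (Theorem 2). The relevant order is the hazard rate order, and first-order stochastic dominance is not enough (Proposition 2).

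When groups are treated differently, the ceiling also harms senders who do not reach it. Every type in the least favored group then weakly prefers blind hiring (Theorem 3).

**Public information.** Suppose that quality equals type, so the action is a pure signal. An equilibrium then exists if and only if the ceiling exceeds an explicit level (Proposition 3). Our last result compares groupings in the Blackwell order, for ceilings that draw no new types into the market. If the density of receiver types is non-increasing, a more informative grouping yields a *less* dispersed distribution of posterior means and weakly lower output. The condition on the density is also necessary for this contraction to hold in general (Theorem 4).

### 1.1 Related literature

The equilibrium concept, the differential equation for the separating part and the jump to a pool at the ceiling are due to HSS. They treat one group and a more general output function. Han, Sam and Shin (2023) study a planner's choice of the interval. Pooling at the top also arises when signals are bounded (Cho and Sobel (1990)) and in contests with bid caps (Gavious, Moldovanu and Sela (2002)). Frankel and Kartik (2026) and Whitmeyer (2026) weigh information against signaling costs. To our knowledge, the effect of a wage ceiling on observable groups in a signaling market has not been studied.

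Separating outcomes depend on the prior only through its support (Riley (1979), Mailath (1987)). Statistical discrimination is therefore usually obtained from multiple equilibria (Spence (1973), Coate and Loury (1993), Moro and Norman (2004)) or from noisy observation of ability (Phelps (1972), Lang and Manove (2011), Si and Zhou (2026)). Daley and Green (2014) show that noisy grades make the prior matter in a refined signaling equilibrium. Onuchic (2023) surveys the field. In our model actions are observed without noise, the outcome is unique, and the same market treats all groups alike once the ceiling is lifted.

Our main tool, Lemma 2, is in the spirit of the comparative statics of Costrell and Loury (2004) and Hopkins (2012). It allows the action to be complementary to the receiver's type, so the utilities of the two sides have to be compared jointly.

Amador and Weill (2010) show that public information can reduce what agents end up knowing, through a different channel, learning from prices. Ostrovsky and Schwarz (2010) study schools that choose to pool students in a matching market. Our use of integrated distributions of posterior means follows Gentzkow and Kamenica (2016).

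## 2 Competitive signaling equilibrium with groups

There is a unit mass of senders and a unit mass of receivers. A sender has a public group $k\in\{1,\dots,K\}$ and a private type $z\in Z=[0,1]$. Let $G_k(z)$ be the mass of senders in group $k$ with type at most $z$, and let $G=\sum_kG_k$. Receiver types $x\in X=[0,\bar x]$ have distribution $H$.

A sender chooses an action $s\ge0$, where $s=0$ means staying out of the market. A receiver who hires her pays a wage $t\in T=[t_\ell,t_h]$, with $0<t_\ell<t_h<\infty$. Their utilities are
$$t-c(s,z)\qquad\text{and}\qquad xf(s,z)-t.$$
We call $f(s,z)$ the sender's *quality* and $xf(s,z)$ *output*. Staying out gives zero, and sender type $0$ always stays out. The following assumptions are maintained throughout.

**Assumption 1.** Each $G_k$ has a density $g_k$ that is continuous on $[0,1]$ and positive on $(0,1)$. $H$ has a continuous positive density on $X$.

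**Assumption 2.** $c$ is $C^2$ on $\mathbb R_+\times(0,1]$ and $c(0,z)=0$. For $s>0$ we have $c_s>0$, $c_{ss}>0$, $c_{sz}<0$, and $c(s,z)\to\infty$ as $z\to0$.

**Assumption 3.** $f$ is continuous and non-negative, with $f(0,0)=0$. It is non-decreasing and concave in $s$. On $\mathbb R_{++}\times(0,1]$ it is $C^2$ with $f_z>0$. Finally, $f(s,1)/c(s,1)\to0$ as $s\to\infty$.

These assumptions cover the specification $f=zs$, $c=s^2/z$ in the examples of HSS. They also cover $f=z$ with the same cost. We write $N=H^{-1}$.

Let $\sigma_k(z)$ be the action of type $z$ in group $k$, and let $\mu_k(s)\in\Delta(Z)$ be the belief after group $k$ and action $s$ are observed. For $s>0$, the expected quality is $y_k(s)=\mathbb E_{\mu_k(s)}[f(s,z)]$.

An *offer* is a pair $(k,s)$ with $s\in\sigma_k(Z)$. Its wage is $\tau_k(s)\in T$ if $s>0$, and we set $\tau_k(0)=y_k(0)=0$. Define
$$U_k(z)=\tau_k(\sigma_k(z))-c(\sigma_k(z),z),\qquad V(x)=\sup_{\text{offers }(k,s)}\,[xy_k(s)-\tau_k(s)].$$
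Let $m_k(s)$ be the set of receiver types for whom the offer $(k,s)$ attains $V(x)$.

**Definition 1.** $\{\sigma_k,\mu_k,\tau_k,m_k\}_k$ is a *CSE* if the following hold.

1. $\sigma_k(z)$ maximizes $\tau_k(s)-c(s,z)$ over $s\in\sigma_k(Z)$.
2. $m_k(s)\neq\emptyset$ for every offer. The distribution of offers and $H$ are the marginals of a joint distribution under which $x\in m_k(s)$ almost surely.
3. For every offer, $\mu_k(s)$ has support $\operatorname{cl}\{z:\sigma_k(z)=s\}$, and it follows Bayes' rule if this set has positive measure.
4. There are no $k$, $z$, $x$, $t\in T$ and $s\notin\sigma_k(Z)$ with $t-c(s,z)>U_k(z)$ and $xy_k(s)-t>V(x)$.

This is the definition of HSS with two adjustments. Receivers of one type may be split among groups. Unmatched receivers may take part in the deviations of condition 4, which matters only when there is no trade.

**Definition 2.** A CSE is *stronger monotone* if, for each $k$ and all $s'<s$, every point of $\operatorname{supp}\mu_k(s')$ is at most every point of $\operatorname{supp}\mu_k(s)$.

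HSS show that, with a continuum of types, this restriction on beliefs is equivalent to Criterion D1. We work with Definition 2 directly. An *outcome* consists of the senders' actions and wages and the expected utilities on both sides. We identify outcomes that differ only in the choices of finitely many types.

Proofs not given in the text are in the appendix.

## 3 Unique stronger monotone CSE

### 3.1 Separating paths

The partner of a separating sender depends on who has left for the ceiling. We therefore begin with an arbitrary *assignment*, meaning a Lipschitz non-decreasing function $n:Z\to X$ with $n(0)=0$.

Let $e(z)$ solve $c(e(z),z)=t_\ell$, with $e(0)=0$. The function $e$ is continuous and strictly increasing. The *entry type* $a>0$ is the smallest $z$ with $n(z)f(e(z),z)\ge t_\ell$, and $a=1$ if there is none. Set $\sigma=0$ on $[0,a]$. On $(a,1]$ let $\sigma$ solve
$$\sigma'(z)=\frac{n(z)f_z(\sigma,z)}{c_s(\sigma,z)-n(z)f_s(\sigma,z)},\qquad \sigma(a+)=e(a).\tag{1}$$
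Let $q(z)=f(\sigma(z),z)$ for $z>a$ and $q(z)=0$ otherwise. Define
$$U(z)=-\int_0^zc_z(\sigma(u),u)\,du,\qquad \tau(z)=U(z)+c(\sigma(z),z),\qquad \Pi(n(z))=\int_0^zq\,dn.$$
These are the sender's utility, her wage and her partner's utility. We call these objects the *path* of $n$. The path on $[0,z]$ depends only on the restriction of $n$ to $[0,z]$.

**Lemma 1.**

1. *If $a<1$, equation (1) has a unique solution on $(a,1]$, and its denominator is positive. On this interval $\sigma$, $q$ and $\tau$ are strictly increasing, and $\tau(a+)=t_\ell$. In all cases $\Pi(n(z))=n(z)q(z)-\tau(z)$ for every $z$.*
2. *If $z>a$ and $s\ge\sigma(z)$, or if $0<z\le a$ and $s\ge e(z)$, then*
$$n(z)f(s,z)-c(s,z)\le U(z)+\Pi(n(z)).\tag{2}$$
3. *$U(z)$, $\Pi(n(z))$ and $\max\{t_h,\tau(z)\}$ are jointly continuous in $z$ and $n$, with the uniform norm on $n$.*

Better partners pay more, but they also induce more signaling. The next lemma signs the net effect on both sides of the market.

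**Lemma 2 (Comparison).** *Let $n^0$ and $n^1$ be assignments that are strictly increasing on $[0,\hat z]$, with $n^0\le n^1$ there. Suppose that $n^0$ has a positive left derivative on $(0,\hat z]$. Then*
$$U^0\le U^1\ \text{ on }[0,\hat z],\qquad \Pi^1\le\Pi^0\ \text{ on }[0,n^0(\hat z)].$$
*Moreover, $U^0(z)<U^1(z)$ whenever $a^1<z\le\hat z$ and $n^0(z)<n^1(z)$.*

### 3.2 Thresholds

Suppose that the types of group $k$ above $\theta_k\in[0,1]$ earn the ceiling. The remaining senders are matched by their rank among themselves, which gives the assignment
$$n_\theta(z)=N\Big(\sum_kG_k(\min\{z,\theta_k\})\Big).\tag{3}$$
Write $b=\max_k\theta_k$. The assignment $n_\theta$ is strictly increasing on $[0,b]$, and it has a positive left derivative at each $z\in(0,b]$ with $z<1$.

Along the path of $n=n_\theta$, define $\psi(0)=0$ and, for $z>0$,
$$c(\psi(z),z)=\max\{t_h,\tau(z)\}-U(z).$$
When $\tau(z)\le t_h$, type $z$ is indifferent between separating and taking the action $\psi(z)$ for the wage $t_h$. Let
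$$Y_k(s,z)=\mathbb E[f(s,z')\mid\text{group }k,\ z'\ge z],\qquad Y_k(s,1)=f(s,1).$$
This function is continuous and non-decreasing in $s$, and it is strictly increasing in $z$ when $s>0$. Put
$$s_k=\psi(\theta_k),\qquad D_k(\theta)=n(b)Y_k(s_k,\theta_k)-t_h-\Pi(n(b)).$$
Thus $D_k$ is the gain of receiver type $n(b)$ from switching to the pool of group $k$. Consider the system
$$\theta_k>0\quad\text{and}\quad D_k(\theta)\le0,\ \text{ with equality if }\theta_k<1,\qquad k=1,\dots,K.\tag{4}$$

**Lemma 3.** *Let $\theta$ solve (4). Then $\tau(b)\le t_h$, strictly if $b<1$, and $\psi$ is strictly increasing on $[0,b]$. Either all thresholds equal $1$ or none does. The numbers $Y_k(s_k,\theta_k)$ have a common value $y\ge f(\psi(b),b)$, and*
$$\Pi(x)\ge xy-t_h\ \text{ for }x\le n(b),\quad\text{with equality at }x=n(b)\text{ if }b<1.\tag{5}$$

**Proposition 1.** *The stronger monotone CSE outcomes are exactly the following, where $\theta$ solves (4) and the path is that of $n_\theta$.*

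1. *A sender of group $k$ with $z<\min\{a,\theta_k\}$ stays out.*
2. *If $a<z<\theta_k$, she takes $\sigma(z)$, earns $\tau(z)$ and is matched with $n_\theta(z)$.*
3. *If $z>\theta_k$, she takes $s_k$, earns $t_h$ and is matched with a receiver above $n_\theta(b)$.*

In particular, for $z>0$,
$$U_k(z)=t_h-c\big(\psi(\min\{z,\theta_k\}),z\big).\tag{6}$$

Stars will mark the path of $n^*=N\circ G$. We say that the ceiling *binds* if $t_h<\tau^*(1)$.

**Theorem 1 (Uniqueness and existence).**

1. *There is at most one stronger monotone CSE outcome.*
2. *If the ceiling does not bind, a stronger monotone CSE exists, and every group follows the path of $n^*$.*
3. *If the ceiling binds, then in any stronger monotone CSE every group has a pool at $t_h$, and all pools have the same expected quality.*
4. *A stronger monotone CSE exists for every $T$ if $f(0,z)=0$ for all $z$, or if $K=1$.*

**Proof.** *Part 1.* Let $\theta^0$ and $\theta^1$ solve (4), labeled so that the common values in Lemma 3 satisfy $y^1\ge y^0$. We claim that $\theta^1\ge\theta^0$.

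Suppose not. Among the groups with $\theta^1_k<\theta^0_k$, choose one with the smallest $\theta_k^1$, and call this threshold $\hat z$. Then $\min\{z,\theta^1_i\}\ge\min\{z,\theta^0_i\}$ for all $i$ and all $z\le\hat z$, so $n^1\ge n^0$ on $[0,\hat z]$. Lemma 2 gives $U^1(\hat z)\ge U^0(\hat z)$, and hence $\psi^1(\hat z)\le\psi^0(\hat z)$. Therefore
$$y^1=Y_k(\psi^1(\hat z),\hat z)\le Y_k(\psi^0(\hat z),\hat z)<Y_k(\psi^0(\theta^0_k),\theta^0_k)=y^0,$$
a contradiction. This proves the claim.

If $b^0=1$, both vectors equal $(1,\dots,1)$ by Lemma 3 and the claim. Otherwise apply Lemma 2 on $[0,b^0]$. At $x=n^0(b^0)>0$, together with (5), it gives
$$xy^1-t_h\le\Pi^1(x)\le\Pi^0(x)=xy^0-t_h.$$
Thus $y^1=y^0$. The claim now applies in both directions, so $\theta^1=\theta^0$.

*Parts 2 and 3.* If $\tau^*(1)\le t_h$, then (2) at $z=1$ and $s=\psi(1)$ shows that $(1,\dots,1)$ solves (4). If $\tau^*(1)>t_h$, Lemma 3 excludes this vector and gives the conclusions of part 3.

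*Part 4.* Each $D_k$ is continuous on $[0,1]^K$ by Lemma 1. By Brouwer's theorem, the map that sends $\theta$ to the projection of $\theta-D(\theta)$ onto $[0,1]^K$ has a fixed point. This point solves (4) unless $\theta_k=0$ and $D_k\ge0$ for some $k$. But $\theta_k=0$ implies $Y_k(s_k,\theta_k)=0$ under the first hypothesis and $n(b)=0$ under the second. In both cases $D_k\le-t_h<0$. ∎

## 4 Glass ceiling

Let $\lambda_k(z)=g_k(z)/(G_k(1)-G_k(z))$ be the hazard rate of group $k$.

**Theorem 2 (Glass ceiling).** *Consider a stronger monotone CSE in which the ceiling binds, and two groups $A$ and $B$.*

1. *If $\theta_A<\theta_B$, then $s_A<s_B$. Types in $(\theta_A,\theta_B)$ earn $t_h$ in group $A$ and strictly less in group $B$. Moreover, $U_A(z)=U_B(z)$ for $z\le\theta_A$, and $U_A(z)>U_B(z)$ for $z>\theta_A$.*
2. *If $\lambda_A\le\lambda_B$ on $(0,1)$, then $\theta_A\le\theta_B$. If $\lambda_A<\lambda_B$ on $(0,1)$, then $\theta_A<\theta_B$.*

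**Proof.** Part 1 follows from Proposition 1, equation (6) and the strict monotonicity of $\psi$.

For part 2, the probability that $z'>u$, given group $k$ and $z'\ge z$, is $\exp(-\int_z^u\lambda_k)$. Hence $\lambda_A\le\lambda_B$ gives
$$Y_A(\psi(\theta_B),\theta_B)\ge Y_B(\psi(\theta_B),\theta_B)=y=Y_A(\psi(\theta_A),\theta_A).$$
The inequality is strict if $\lambda_A<\lambda_B$. The result follows because $Y_A(\psi(z),z)$ is strictly increasing on $(0,b]$. ∎

An audit of average performance would not detect this discrimination. At every wage, including the ceiling, employed senders have the same average quality in each group that earns that wage.

The hazard rate order cannot be weakened.

**Proposition 2.** *Let $K=2$, and suppose that $\lambda_A(z_0)>\lambda_B(z_0)$ for some $z_0\in(0,1)$. For every $H$ and $c$, there are $f$ and $T$ such that a stronger monotone CSE exists and has $\theta_B<\theta_A<1$.*

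Since first-order stochastic dominance does not imply the hazard rate order, a group that is abler in the first-order sense can be the one that faces the higher standard.

We next compare the outcome with two alternatives: no ceiling, and *blind hiring*, in which receivers do not observe groups. Blind hiring is the market with the single group $G$. It has a unique stronger monotone CSE outcome by Theorem 1, which we mark with the superscript $\circ$.

**Theorem 3.** *Consider a stronger monotone CSE whose thresholds are not all equal. Let $i$ be a group with the lowest threshold and $j$ a group with the highest.*

1. *$U_k(z)<U^*(z)$ whenever $\max\{a^*,\theta_i\}<z\le\theta_k$.*
2. *$s_i<s^\circ<s_j$. Every type of group $i$ is weakly better off than under blind hiring, and every type of group $j$ is weakly worse off. Both comparisons are strict above the group's threshold.*

With one group, a ceiling leaves the senders who still separate unaffected. Part 1 shows that this is no longer true with several groups. Separating senders above $\theta_i$ are overtaken by less able members of group $i$, and they lose their partners as a result.

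**Example 1.** Let $f=z$, $c=s^2/z$ and $T=[2/9,2/3]$. Let $H$ be uniform on $[0,2]$, and let $g_A(z)=z$ and $g_B(z)=1-z$. Without a ceiling, the types above $a^*=1/3$ are employed at the wage $z^2+1/9$ in both groups.

With the ceiling, formula (7) below gives $y=7/9$, whether or not groups are observed. The thresholds and pooled actions are as follows.

| | Group $A$ | Blind hiring | Group $B$ |
|---|---|---|---|
| Threshold | $1/2$ | $5/9$ | $2/3$ |
| Action needed to earn $t_h$ | $0.534$ | $0.549$ | $0.567$ |

A sender whose type is just above $1/2$ earns $24/36$ in group $A$ and about $13/36$ in group $B$.

**Remark 1.** Proposition 1 allows the separating part to be empty. In Example 1 with blind hiring, this happens for $2/9<t_h\le4/9$. HSS (Section 4.3) state that a separating part is present whenever $t_\ell<t_h$. For narrow intervals, however, the downward deviation in their argument requires a wage below the floor. Our proofs do not use their characterization.

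## 5 Pure signals and public information

In this section $f(s,z)=z$, and we write $Y_k(z)$ for $Y_k(s,z)$. Let $y_0=\max_kY_k(0)$ be the highest group mean. For $y\in[y_0,1]$, define
$$\theta_k(y)=Y_k^{-1}(y),\qquad R_y(z)=\sum_kG_k(\min\{z,\theta_k(y)\}).$$
Along the path of $n=N\circ R_y$, let
$$\Phi(y)=n(b)y-\Pi(n(b))=\int_0^yN\big(R_y(\max\{z,a\})\big)\,dz.\tag{7}$$
The second equality follows by integration by parts, because $n$ is constant above $b$ and $b\le y$. The number $\Phi(y)$ is the marginal receiver's willingness to pay for a pool of quality $y$.

### 5.1 Existence

**Proposition 3.** *Let $f=z$. Then $\Phi$ is continuous and strictly increasing, and a stronger monotone CSE exists if and only if $t_h>\Phi(y_0)$. If it exists and the ceiling binds, its pool quality solves $\Phi(y)=t_h$.*

*If all groups have the same mean, then $\Phi(y_0)=0$. Otherwise $\Phi(y_0)>t_\ell$ for all sufficiently small $t_\ell$.*

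Existence fails when the best group remains in excess demand at the ceiling even after all its members have joined the pool. In Example 1, $\Phi(y_0)\approx0.436$.

### 5.2 More information before signaling, less after

Fix $G$. A grouping $(G_k)_k$ is *more informative* than a grouping $(\tilde G_j)_j$ if $\tilde G_j=\sum_kp_{kj}G_k$ for a stochastic matrix $(p_{kj})$. This is the Blackwell order, and blind hiring is its least element.

A stronger monotone CSE has *no new entry* if $\min_k\theta_k\ge a^*$. This says that the employed types are the same as without a ceiling. If $a^*<1$, Proposition 3 shows that such an equilibrium exists exactly when $t_h\ge\Phi(\max_kY_k(a^*))$, a level strictly below $\tau^*(1)$.

**Theorem 4 (Information reversal).** *Let $f=z$, and fix $G$, $H$ and $c$. The following are equivalent.*

1. *The density of $H$ is non-increasing.*
2. *For every $T$, if a grouping has a stronger monotone CSE with no new entry, then so does every less informative grouping. Moreover, the distribution of posterior means of employed senders under the less informative grouping is a mean-preserving spread of that under the more informative one.*

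*When these conditions hold, total output is weakly higher under the less informative grouping, and strictly higher unless the two distributions coincide.*

The ceiling puts an upper bound $y$ on posterior means, so the types above $y$ must be averaged with types below it. Blind hiring uses the types just below $y$, which loses the least information. With observable groups, the averaging must take place within each group. A group with many high types must then reach far down its own distribution. The bound $y$ is itself an equilibrium variable, and the condition on $H$ ensures that better information does not raise it.

**Corollary 1.** *Let $f=z$, and let the density of $H$ be non-increasing. If a stronger monotone CSE has no new entry and unequal thresholds, then blind hiring strictly raises total output.*

## 6 Concluding remarks

In the markets studied here, a wage floor alone never makes group identity matter. A binding ceiling can, and it does so in the unique stronger monotone outcome. The direction of the effect is determined by the upper tails of the groups.

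Three restrictions deserve mention. First, the product form of output makes all receivers rank pools in the same way, and we do not know whether uniqueness holds for every supermodular output function. Second, as in HSS, receivers are not rationed at the ceiling, and Proposition 3 concerns equilibria of this kind. Third, Theorem 4 ranks information and output. It does not rank surplus net of signaling costs.

# Appendix

## A Proof of Lemma 1

*Part 1.* On $[0,a]$, both sides of the identity for $\Pi$ are zero. Suppose that $a<1$. The function $s\mapsto n(a)f(s,a)-c(s,a)$ is strictly concave, non-negative at $0$ and zero at $e(a)>0$. Hence $d=c_s-nf_s$ is positive at $(e(a),a)$. The Picard–Lindelöf theorem gives a unique local solution of (1).

While $d>0$, the functions $\sigma$ and $q$ are strictly increasing, and $\tau'=c_s\sigma'=nq'>0$. Since $\tau(a+)=t_\ell=n(a)q(a+)$, integration by parts gives
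$$n(z)q(z)-\tau(z)=\int_a^zq\,dn\ge0.$$
It follows that $c(\sigma,1)\le\tau\le\bar xf(\sigma,1)$, so $\sigma$ is bounded by Assumption 3.

The solution therefore stays in a compact subset of $\mathbb R_{++}\times(0,1]$. There are constants $\kappa,C>0$ such that, almost everywhere along it,
$$d'=(c_{ss}-nf_{ss})\frac{nf_z}{d}+c_{sz}-nf_{sz}-n'f_s\ \ge\ \frac{\kappa}{d}-C.$$
Thus $d\ge\min\{d(a+),\kappa/C\}>0$, and the solution extends to $z=1$.

*Part 2.* The left side of (2) is concave in $s$. If $z>a$, it equals the right side at $s=\sigma(z)$ and has derivative $-d<0$ there. If $z\le a$, it is non-negative at $0$ and non-positive at $e(z)$, and the right side is zero.

*Part 3.* The function $n(z)f(e(z),z)$ is strictly increasing where it is positive, so $a$ is continuous in $n$. Extend the solution of (1) to $[0,a]$ by the constant $e(a)$. By continuous dependence of solutions on initial values and coefficients, this extension is continuous in $n$ in the uniform norm. The claim follows because $U$ and $nq-\tau$ tend to zero as $z\downarrow a$, while $\tau$ tends to $t_\ell<t_h$. ∎

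## B Proof of Lemma 2

Let $A=U^0-U^1$ on $[0,\hat z]$ and $B=\Pi^1-\Pi^0$ on $[0,n^0(\hat z)]$. All derivatives in this proof are left derivatives. We have
$$A'(z)=c_z(\sigma^1(z),z)-c_z(\sigma^0(z),z),$$
which has the sign of $\sigma^0(z)-\sigma^1(z)$. The derivative of $\Pi^i$ at $n^i(z)$ is $q^i(z)$. Also, $a^0<z\le\hat z$ implies $z>a^1$.

**Claim 1.** *If $a^0<z\le\hat z$ and $A'(z)\ge0$, then $B(n^0(z))\ge A(z)$. The inequality is strict if $A'(z)>0$ or $n^0(z)<n^1(z)$.*

Let $x=n^0(z)\le n^1(z)$. Since $f_s\ge0$ and the denominator in (1) is positive, $xf(s,z)-c(s,z)$ is strictly decreasing for $s\ge\sigma^1(z)$. Hence
$$U^0(z)+\Pi^0(x)=xf(\sigma^0(z),z)-c(\sigma^0(z),z)\le xq^1(z)-\tau^1(z)+U^1(z)\le\Pi^1(x)+U^1(z).$$
The first inequality is strict if $\sigma^0(z)>\sigma^1(z)$. The second holds because the slope of $\Pi^1$ below $n^1(z)$ is less than $q^1(z)$, and it is strict if $x<n^1(z)$. This proves Claim 1.

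**Claim 2.** *If $B'(x)>0$ and $z\le\hat z$ satisfies $n^1(z)=x$, then $A(z)\ge B(x)$.*

Let $z'\in[z,\hat z]$ satisfy $n^0(z')=x$. Then $q^1(z)>q^0(z')\ge0$, so $z>a^1$. Consequently
$$xf(e(z'),z')\ge xf(e(z),z)>t_\ell,$$
and so $z'>a^0$. Put $s=\sigma^1(z)$. From $f(s,z)>f(\sigma^0(z'),z')$ and $z\le z'$ we obtain $s>\sigma^0(z')$. Therefore
$$\begin{aligned}\Pi^1(x)+U^1(z)&=xf(s,z)-c(s,z)\\&\le[xf(s,z')-c(s,z')]-[c(s,z)-c(s,z')]\\&\le[\Pi^0(x)+U^0(z')]-[U^0(z')-U^0(z)].\end{aligned}$$
The last step uses (2) for the first bracket and $s\ge\sigma^0$ on $[z,z']$ for the second. This proves Claim 2.

Fix $\varepsilon>0$. Let $M$ be the larger of the maxima of $A(z)-\varepsilon n^0(z)$ and $B(x)-\varepsilon x$, and suppose that $M>0$.

If the second function attains $M$ at $x$, then $x>0$ and $B'(x)\ge\varepsilon$. Take $z$ as in Claim 2. Since $n^0(z)\le x$, the first function attains $M$ at $z$. So in either case the first function attains $M$ at some $z$.

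At this point $A(z)>0$, so $z>a^0$, and $A'(z)\ge\varepsilon(n^0)'(z)>0$. Claim 1 gives $B(n^0(z))-\varepsilon n^0(z)>M$, a contradiction. Letting $\varepsilon\to0$ yields $A\le0$ and $B\le0$.

Finally, suppose that $A(z)=0$ at some $z\in(a^1,\hat z]$. Then $U^0(z)>0$, so $z>a^0$. Also $A'(z)\ge0$, because $A\le0$. If $n^0(z)<n^1(z)$, Claim 1 would give $B(n^0(z))>0$, which is impossible. ∎

## C Proof of Lemma 3

Let $\theta_j=b$. Since $\psi\ge\sigma$, we have
$$Y_j(s_j,b)\ge f(\psi(b),b)\ge q(b),$$
and the first inequality is strict if $b<1$. By Lemma 1, $0\ge D_j\ge\tau(b)-t_h$, where the second inequality is strict if $b<1$.

Hence $\tau<t_h$ and $\psi>\sigma$ on $(0,b)$. Differentiating $c(\psi(z),z)=t_h-U(z)$ at $z\ne a$ gives
$$c_s\psi'=c_z(\sigma,z)-c_z(\psi,z)>0.$$
So $\psi$ is strictly increasing on $[0,b]$.

If $b=1$ and $\theta_k<1$, then $Y_k(s_k,\theta_k)<f(\psi(1),1)$. This gives $D_k<D_j\le0$, contrary to (4). Thus either all thresholds equal $1$ or all $D_k$ are zero. In both cases the numbers $Y_k(s_k,\theta_k)$ coincide.

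Finally, (5) holds at $n(b)$ by (4). It holds below $n(b)$ because the slope of $\Pi$ there is at most $q(b)\le y$. ∎

## D Proof of Proposition 1

Given the receivers' utility $V$, define the market's willingness to pay for a quality $v\ge0$ by
$$w(v)=\max_{x\in X}\,[xv-V(x)].$$
The maximum is attained at $x$ exactly when $v$ is a subgradient of $V$ at $x$.

### D.1 Necessity

Fix a stronger monotone CSE.

**Step 1: preliminaries.** Every offer satisfies $c(s,1)\le\tau_k(s)\le\bar xf(s,1)$, so equilibrium actions and qualities are bounded. Hence $V$ is convex and Lipschitz. It vanishes near $0$ because $t_\ell>0$. It follows that $w$ is continuous and strictly increasing, with $w(0)=0$. Since $m_k(s)\ne\emptyset$, every offer has $\tau_k(s)=w(y_k(s))$.

By condition 1 and $c_{sz}<0$, each $\sigma_k$ is non-decreasing and each $\tau_k$ is strictly increasing. The function $U_k$ is locally Lipschitz on $(0,1]$, with $U_k'(z)=-c_z(\sigma_k(z),z)$ almost everywhere.

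For $z>0$ and $s>\sigma_k(z-)$, we claim that
$$\text{no }t\in T\text{ satisfies }\ U_k(z)+c(s,z)<t<w(f(s,z)).\tag{A1}$$
By continuity in $z$, it suffices to treat $s>\sigma_k(z)$. Stronger monotonicity then gives $y_k(s)\ge f(s,z)$. If $s$ is off the path, (A1) follows from condition 4. If $s$ is on the path, it follows from $w(y_k(s))=\tau_k(s)\le U_k(z)+c(s,z)$.

**Step 2: pooling occurs only at the ceiling.** Suppose that a non-degenerate interval of types in group $k$, with supremum $z$, takes an action $s>0$ with $\tau_k(s)<t_h$. Then
$$U_k(z)+c(s,z)=\tau_k(s)<w(f(s,z)),$$
so a slightly higher action violates (A1).

Let $\alpha_k$ be the infimum of the employed types in group $k$, and let $\theta_k\ge\alpha_k$ be the infimum of those earning $t_h$. The infimum of the empty set is taken to be $1$. Types in $(\alpha_k,\theta_k)$ separate, and their wages $w(f(\sigma_k(z),z))$ are strictly increasing and lie in $(t_\ell,t_h)$. Types above $\theta_k$ take one positive action.

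We have $\alpha_k>0$. Indeed, $c(\sigma_k(z),z)\le t_h$ forces $\sigma_k(z)\to0$ as $z\to0$, which rules out $\theta_k=0$. It also gives $w(f(\sigma_k(z),z))\to0<t_\ell$, which rules out $\alpha_k=0<\theta_k$.

**Step 3: all groups follow one path.** Take groups $j$ and $k$ and a type $z<\theta_j$ with $z\ne\alpha_j$. Suppose that $s=\sigma_j(z)>\sigma_k(z)$. Then type $z$ of group $j$ earns $w(f(s,z))\in(t_\ell,t_h)$. By (A1) for group $k$, this wage is at most $U_k(z)+c(s,z)$, so $U_j(z)\le U_k(z)$.

Thus, almost everywhere on $[0,\theta_j]$, the inequality $U_j>U_k$ implies $\sigma_j\le\sigma_k$ and hence $U_j'\le U_k'$. Both utilities vanish near $0$, so $U_j\le U_k$ on $[0,\theta_j]$.

From now on let $\theta_j=b$. Applying the last inequality in both directions gives $U_k=U_j$ on $[0,\theta_k]$, and hence $\sigma_k=\sigma_j$ almost everywhere on that interval. Write $\alpha=\alpha_j$ and $n=n_\theta$. Let $\hat q(z)=f(\sigma_j(z),z)$ on $(\alpha,b)$ and $\hat q=0$ on $[0,\alpha]$.

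**Step 4: market clearing.** All pools, if there are any, have the quality $y=w^{-1}(t_h)$, which exceeds every separating quality. The quantile function of offered quality therefore equals $\hat q(z)$ at the rank $\sum_kG_k(\min\{z,\theta_k\})$, for almost every $z<b$. It equals $y$ at the remaining higher ranks.

An optimal quality for receiver $x$ is a subgradient of $V$ at $x$. By condition 2, the non-decreasing function $V'\circ N$ thus coincides almost everywhere with this quantile function. Hence $V(n(z))=\int_0^z\hat q\,dn$ for $z\le b$, and $V$ has slope $y$ above $n(b)$. It follows that
$$w(\hat q(z))=n(z)\hat q(z)-V(n(z))\qquad\text{for }z<b.$$
If some $\theta_k<1$, it also follows that
$$t_h=n(b)y-V(n(b)).\tag{A2}$$
For $z\in(\alpha,b)$ we obtain
$$n(z)f(\sigma_j(z),z)-c(\sigma_j(z),z)=U_j(z)+V(n(z))=\int_\alpha^z\big[f(\sigma_j(u),u)n'(u)-c_z(\sigma_j(u),u)\big]du.\tag{A3}$$

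For $s$ slightly above $\sigma_j(z)$, we have $U_j(z)+c(s,z)\in(t_\ell,t_h)$. So (A1) gives
$$n(z)f(s,z)-V(n(z))\le w(f(s,z))\le U_j(z)+c(s,z).$$
By strict concavity, $n(z)f(s,z)-c(s,z)$ is therefore strictly decreasing for $s\ge\sigma_j(z)$.

**Step 5: $\alpha=\min\{a,b\}$.** Suppose first that $\alpha=b$. If $n(b)f(e(b),b)>t_\ell$, the action $e(b)$ violates (A1) at $z=b$. Hence $b\le a$.

Suppose next that $\alpha<b$, and let $s_0=\sigma_j(\alpha+)$. Taking limits in (A3) and in wages gives
$$n(\alpha)f(s_0,\alpha)=c(s_0,\alpha)\in[t_\ell,t_h).$$
If this number exceeded $t_\ell$, strict concavity would give
$$t_\ell<c(s,\alpha)<n(\alpha)f(s,\alpha)\le w(f(s,\alpha))$$
for $s$ slightly below $s_0$. Since also $c(s,\alpha)<t_h$, this violates (A1) at $z=\alpha$. Hence $s_0=e(\alpha)$ and $\alpha=a$.

**Step 6: the common path is that of $n_\theta$.** Suppose that $a<b$. By Lemma 1, $\sigma$ satisfies the same integral equation (A3) as $\sigma_j$. Both lie where $n(z)f(\cdot,z)-c(\cdot,z)$ is strictly decreasing.

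Wherever the integral is larger for one of the two functions, that function is therefore the smaller action, and so it has the smaller integrand. The difference of the two integrals is absolutely continuous and vanishes at $a$, so it vanishes on $(a,b)$. Thus $\sigma_j=\sigma$ there.

In all cases, $U_k=U$ on $[0,\theta_k]$, $V=\Pi$ on $[0,n(b)]$, and $\tau(b)\le t_h$. Since $\sigma_k$ is monotone, it equals $\sigma$ on $[0,\theta_k)$, except possibly at $a$.

**Step 7: the system (4).** If $\theta_k<1$, continuity of $U_k$ shows that the pooled action is $\psi(\theta_k)$. Then $Y_k(s_k,\theta_k)=y$, and (A2) gives $D_k=0$.

If $\theta_k=1$ and $\tau(1)=t_h$, then $\psi(1)=\sigma(1)$ and $D_k=0$.

If $\theta_k=1$ and $\tau(1)<t_h$, apply (A1) at $z=1$ and $s$ slightly below $\psi(1)$. It gives $w(f(s,1))\le U(1)+c(s,1)<t_h$. In the limit $w(f(\psi(1),1))\le t_h$, so $D_k\le0$.

### D.2 Sufficiency

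Let $\theta$ solve (4). If $b=1$, let $\sigma_k=\sigma$. If $b<1$, let $\sigma_k=\sigma$ on $[0,\theta_k)$ and $\sigma_k=s_k$ on $[\theta_k,1]$. Assign wages and partners as in the proposition, with random matching at the ceiling.

Use consistent beliefs on the path. After an off-path action $s$, put all weight on $\sup\{z:\sigma_k(z)<s\}$. These beliefs are stronger monotone because $\sigma_k$ is non-decreasing.

**Optimality and market clearing.** By the definition of $\psi$, the function $U_k$ is continuous, so $U_k(z)=-\int_0^zc_z(\sigma_k(u),u)\,du$. For any positive $z$ and $z'$, monotonicity of $\sigma_k$ and $c_{sz}<0$ give
$$U_k(z)-U_k(z')\ge c(\sigma_k(z'),z')-c(\sigma_k(z'),z).$$
This is condition 1.

Let $V=\Pi$ on $[0,n(b)]$ and $V(x)=xy-t_h$ above $n(b)$. By Lemmas 1 and 3, $V$ is convex. The line $xy_k(s)-\tau_k(s)$ of each offer supports $V$ at the receivers assigned to that offer. Hence $V$ is the receivers' maximal utility, and (3) gives condition 2.

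**No deviation in a group $j$ with $\theta_j=b$.** If $b<1$, then in any group $k$ an action above $s_k$ is profitable only at a wage above $t_h$. Let $\alpha=\min\{a,b\}$. Every other off-path action $s$ of group $j$ falls into one of two cases.

*Case 1: $s\le e(\alpha)$.* The belief is $\alpha$. The function $V$ vanishes up to $n(\alpha)$ and has slope at least $f(e(\alpha),\alpha)$ above that point. Hence
$$w(f(s,\alpha))\le n(\alpha)f(e(\alpha),\alpha)\le t_\ell,$$
and no receiver gains at a feasible wage.

*Case 2: $s\ge\max\{\sigma(b),e(\alpha)\}$, with $s<s_j$ if $b<1$.* The belief is $b$. We have $f(s,b)\ge q(b)$, and $f(s,b)\le y$ if $b<1$. If $b=1$, then $n(b)=\bar x$. In both cases $f(s,b)$ is a subgradient of $V$ at $n(b)$. By (2),
$$w(f(s,b))=n(b)f(s,b)-\Pi(n(b))\le U_j(b)+c(s,b).$$
The function $U_j(z)+c(s,z)$ decreases where $\sigma_j(z)<s$ and increases where $\sigma_j(z)>s$, so it is smallest at $z=b$. Hence no wage makes both a sender and a receiver better off.

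**No deviation in another group $k$.** If $b=1$, all groups behave alike. Otherwise consider an off-path action $s<s_k$. Since $\{z:\sigma_k(z)<s\}\subset\{z:\sigma_j(z)<s\}$, we have $y_k(s)\le y_j(s)$. By (6), $U_k\ge U_j$.

A profitable deviation to $s$ in group $k$ would therefore satisfy the two inequalities of condition 4 in group $j$. This was excluded above if $s$ is off the path of group $j$. If $s$ is on that path, the sender needs $t>\tau_j(s)$ and the receiver needs $t<\tau_j(s)$, which is impossible. ∎

## E Proof of Proposition 2

For $u$ slightly above $z_0$, the probability that $z>u$, given $z\ge z_0$, is lower in group $A$ than in group $B$. Approximate the indicator of $(u,1]$, boundedly and almost everywhere, by smooth functions $f(z)$ with $f(0)=0$ and $f'>0$. One of them satisfies $Y_A(z_0)<Y_B(z_0)$, where we drop the irrelevant argument $s$.

Put $\theta_B=z_0$ and $y=Y_B(z_0)$. Let $\theta_A=b\in(z_0,1)$ solve $Y_A(\theta_A)=y$. Choose a positive $t_\ell<n_\theta(b)f(b)$, so that $a<b$. The path does not depend on $t_h$, so we may set
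$$t_h=n_\theta(b)y-\Pi(n_\theta(b))>\tau(b)>t_\ell.$$
Then $D_A=D_B=0$, and Proposition 1 applies. ∎

## F Proof of Theorem 3

The thresholds are unequal, so the ceiling binds and $b,\theta^\circ<1$.

*Part 1.* Apply Lemma 2 to $n_\theta\le n^*$ on $[0,b]$. The inequality between these assignments is strict above $\theta_i$.

*Part 2.* The blind assignment equals $n^*$ on $[0,\theta^\circ]$. The blind pool quality $y^\circ$ is an average of the numbers $Y_k(s^\circ,\theta^\circ)$ with positive weights.

Suppose that $\theta_i\ge\theta^\circ$. Then the two markets have the same path on $[0,\theta^\circ]$. At $x=n^*(\theta^\circ)$, inequality (5) gives
$$xy-t_h\le\Pi(x)=xy^\circ-t_h,$$
so $y\le y^\circ$. However, $y=Y_k(s_k,\theta_k)\ge Y_k(s^\circ,\theta^\circ)$ for every $k$, strictly for $k=j$. This gives $y>y^\circ$, a contradiction.

Hence $\theta_i<\theta^\circ$. The two paths agree on $[0,\theta_i]$, so $s_i=\psi^\circ(\theta_i)<s^\circ$. Equation (6) gives the claims for group $i$.

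For group $j$, Lemma 2 on $[0,\min\{b,\theta^\circ\}]$ gives $\psi\ge\psi^\circ$ on that interval. If $b>\theta^\circ$, then $s_j=\psi(b)>\psi(\theta^\circ)\ge s^\circ$.

If $b\le\theta^\circ$, then at $x=n_\theta(b)$, Lemma 2 and (5) give
$$xy-t_h=\Pi(x)\ge\Pi^\circ(x)\ge xy^\circ-t_h,$$
so $y\ge y^\circ$. If we had $s_j\le s^\circ$, then $Y_k(s^\circ,\theta^\circ)\ge y$ for every $k$, strictly for $k=i$, and so $y^\circ>y$. Thus $s_j>s^\circ$ in this case too.

In both cases,
$$\psi(\min\{z,b\})\ge\psi^\circ(\min\{z,\theta^\circ\})$$
for all $z$, strictly for $z\ge b$. Equation (6) gives the claims for group $j$. ∎

## G Proof of Proposition 3

By Lemma 3, $\theta$ solves (4) if and only if $\theta=\theta(y)$, where either $y\in(y_0,1)$ and $\Phi(y)=t_h$, or $y=1$ and $\Phi(1)\le t_h$. The function $\Phi$ is continuous by Lemma 1.

Let $y_0<y^0<y^1\le1$, and mark the corresponding paths with superscripts. Put $x=n^0(b^0)>0$. The slope of $\Pi^1$ on $[0,n^1(b^1)]$ is at most $b^1\le y^1$. Together with Lemma 2 on $[0,b^0]$, this gives
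$$\Phi(y^1)\ge xy^1-\Pi^1(x)\ge xy^1-\Pi^0(x)>\Phi(y^0).$$
So $\Phi$ is strictly increasing, and (4) has a solution if and only if $t_h>\Phi(y_0)$.

If all group means are equal, then $\theta(y_0)=0$ and $\Phi(y_0)=0$. Otherwise $b>0$ at $y=y_0$. For $t_\ell<b\,n(b)$ we then have $a<b$ and $\Phi(y_0)>\tau(b)>t_\ell$. ∎

## H Proofs of Theorem 4 and Corollary 1

### H.1 Condition 1 implies condition 2

Mark the less informative grouping with tildes. If the ceiling does not bind, the two outcomes coincide. Otherwise let $y<1$ be the pool quality under the more informative grouping.

No new entry means that $Y_k(a^*)\le y$ for all $k$. Each $\tilde Y_j(a^*)$ is an average of these numbers. Hence $\tilde\theta_j(y)$ is well defined and at least $a^*$. It follows that $R_y=\tilde R_y=G$ on $[0,a^*]$, and both paths have entry type $a^*$.

**Step 1: comparison at the same pool quality.** For $u\le y$, define
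$$C(u)=\int_0^uR_y(z)\,dz=\sum_k\int_0^{\theta_k(y)}(u-z)^+\,dG_k(z),$$
and define $\tilde C$ in the same way. We show that
$$\tilde C\ge C\ \text{ on }[0,y],\qquad \tilde C(y)=C(y)=\int_0^1(y-z)\,dG(z).\tag{A4}$$
The equalities hold because $\int_{\theta_k}^1(y-z)\,dG_k=0$ for every group.

For the inequality, consider the problem
$$\max_{\phi:Z\to[0,1]}\int(u-z)^+\phi\,dG_k\quad\text{subject to}\quad\int(y-z)^+\phi\,dG_k\le\int(y-z)\,dG_k.\tag{A5}$$
The indicator $\phi_k$ of $[0,\theta_k]$ meets the constraint with equality. Let $\gamma=(u-\theta_k)^+/(y-\theta_k)$. The function $(u-z)^+-\gamma(y-z)^+$ is non-negative below $\theta_k$ and non-positive above it. So $\phi_k$ maximizes the Lagrangian with multiplier $\gamma$, and it solves (A5).

Thus $C(u)$ is the sum over groups of the values of (A5), and the same holds for $\tilde C(u)$. The function $\sum_kp_{kj}g_k\phi_k/\tilde g_j$ is feasible in the problem for $\tilde G_j$. Summing its objective over $j$ gives $C(u)$. This proves (A4).

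**Step 2: comparison of pool qualities.** Condition 1 says that $N$ is convex. By (7), convexity, integration by parts and (A4),
$$\begin{aligned}\Phi(y)-\tilde\Phi(y)&=\int_0^y\big[N(R_y)-N(\tilde R_y)\big]dz\\&\ge\int_0^yN'(\tilde R_y)(R_y-\tilde R_y)\,dz=\int_0^y(\tilde C-C)\,d\big[N'(\tilde R_y)\big]\ge0.\end{aligned}$$
Hence $\tilde\Phi(y)\le t_h<\tau^*(1)=\tilde\Phi(1)$. By Proposition 3, the less informative grouping has a stronger monotone CSE with pool quality $\tilde y\ge y$. Its thresholds are at least $\tilde\theta_j(y)\ge a^*$, so there is no new entry.

**Step 3: posterior means.** Add the unemployed senders, at their true types, to both distributions of posterior means. This adds the same measure to each. Call the resulting distribution functions $F$ and $\tilde F$. Both have the mean of $G$.

We have $F=R_y$ below $y$ and $F=1$ from $y$ on, and similarly for $\tilde F$ with $\tilde y$. For $u\le y$,
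$$\int_0^u\tilde F=\int_0^u\tilde R_{\tilde y}\ge\tilde C(u)\ge C(u)=\int_0^uF.$$
For $u>y$ the same inequality follows from the equality of means and $\int_u^1(1-F)=0$. So $\tilde F$ is a mean-preserving spread of $F$.

**Step 4: output.** Matching is assortative in posterior means, and $F^{-1}=\tilde F^{-1}$ at the ranks of the unemployed. The difference in output is therefore
$$\int_0^1N(r)\big[\tilde F^{-1}(r)-F^{-1}(r)\big]dr=\int_0^1N'(r)\int_r^1\big[\tilde F^{-1}(v)-F^{-1}(v)\big]dv\,dr.$$
The inner integral is continuous in $r$ and non-negative by Step 3. It vanishes identically only if $F=\tilde F$. Since $N'>0$, the claim about output follows.

For Corollary 1, Appendix F shows that unequal thresholds imply $\min_k\theta_k<\theta^\circ$. Just above $\min_k\theta_k$ we then have $F<G=\tilde F$, so the two distributions differ.

### H.2 Condition 2 implies condition 1

Suppose that $N'$ is not non-decreasing. Choose $0<r_1<r<1$ with $N'(r_1)>N'(r)$, and let $r_2$ be the smallest minimizer of $N'$ on $[r_1,r]$. Then $N'>N'(r_2)$ on $[r_1,r_2)$. Put
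$$z_1=G^{-1}(r_1),\qquad z_2=G^{-1}(r_2),\qquad y=\mathbb E[z\mid z\ge z_2].$$
Take $t_\ell$ small enough that $a^*<z_1$.

Since $z_1<y<1$, there is a continuous $\rho:Z\to(0,1]$ with $\int_{z_1}^1(z-y)\rho\,dG=0$. For small $\varepsilon>0$, form two groups with
$$dG_A=\varepsilon\rho\,dG,\qquad dG_B=(1-\varepsilon\rho)\,dG.$$
Then $\theta_A(y)=z_1$. Since $\int_{z_2}^1(z-y)\rho\,dG>0$, we have $\theta_B(y)>z_2$. Also $\theta_B(y)\to z_2$ as $\varepsilon\to0$. Under blind hiring, the threshold for pool quality $y$ is $z_2$.

Let $\Delta=R_y-R_y^\circ$ and $J(z)=\int_{z_1}^z\rho\,dG$. Then $\Delta=0$ on $[0,z_1]$ and $\Delta=-\varepsilon J$ on $[z_1,z_2]$. The equalities in (A4) do not depend on the convexity of $N$, and they give
$$\int_{z_2}^y\Delta\,dz=\varepsilon\int_{z_1}^{z_2}J\,dz.$$

On $[z_2,y]$ we have $R_y^\circ=r_2$. On that interval $\Delta$ is non-decreasing, and it is constant from $\theta_B(y)$ on. Together with the last display, this shows that $\Delta=O(\varepsilon)$ uniformly on $[0,y]$. Since $N$ is $C^1$, formula (7) gives
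$$\Phi(y)-\Phi^\circ(y)=\varepsilon\int_{z_1}^{z_2}J(z)\big[N'(r_2)-N'(G(z))\big]dz+o(\varepsilon),$$
which is negative for small $\varepsilon$.

Set $t_h=\Phi(y)>t_\ell$. The two-group market has a stronger monotone CSE with no new entry, and its highest posterior mean is $y$. Under blind hiring, $\Phi^\circ(y)>t_h$, so the highest posterior mean is below $y$. A mean-preserving spread cannot lower the top of the support, so condition 2 fails. ∎
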